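# The First Week Counts Most: The Shape of the Value of Advance Notice

Claude

*Autonomous unpublished manuscript*

## Abstract

A worker who learns her schedule earlier can plan her spending better. Existing theory bounds how large this benefit can be, but not how it accumulates as the notice period lengthens. The distinction matters because scheduling laws mandate short notice periods, which would achieve little if notice became useful only after many weeks.

We settle this question in the consumption model of Nokhiz, Ruwanpathirana, Bhaskara and Venkatasubramanian. Without discounting or interest, optimal utility is concave in the lookahead, for concave utility and arbitrarily correlated incomes. For square-root utility, discount factor $\beta$ and random returns of at least $r$, we find exactly which curves occur: the marginal values $\Delta_k$ satisfy $\Delta_k>\beta^2r\,\Delta_{k+1}$ until they vanish, and there is no other restriction.

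We also prove that steady notice is at least as good as erratic notice with the same average. In contrast, if incomes are announced in advance but returns are not, then any finite sequence of positive marginal values is possible.

## 1. Introduction

Many hourly workers learn their schedules, and hence their earnings, only days in advance. Nokhiz et al. [1] study the cost of this uncertainty for a worker who cannot borrow and who sees her income and asset returns $k$ steps ahead. For each $k$, they construct an instance in which this lookahead is worth $\Omega(k)$. Their simulations suggest that the benefit levels off as $k$ grows, and they compare mandates of two and five weeks.

Their lower bound uses a different instance for each $k$, so it does not describe the utility of a fixed worker. This leaves a basic question: *what can a worker's utility look like as a function of her lookahead?* In particular, can the first two weeks of notice be nearly worthless and the fifth decisive?

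There are reasons to expect that they can. The value of information is often nonconcave [2, 3]. Here, news may be correlated across weeks, and the borrowing constraint may prevent a worker from responding in one week but not in another. We show that the curve nevertheless obeys a simple inequality.

**Contributions.** Our results are as follows.

- **Diminishing Returns:** We give an online algorithm that merges policies with lookaheads $k-1$ and $k+1$ into a policy with lookahead $k$. On every realization, it earns at least a weighted average of their utilities (Theorem 1).
- **A Complete Characterization:** For square-root utility, we give a necessary and sufficient condition for a sequence to be the marginal values of lookahead. Independent two-point incomes already produce every such sequence (Theorem 2).
- **The Hybrid Model:** A footnote of [1] proposes lookahead over incomes but not returns. We show that in this model the marginal values can be any positive numbers (Theorem 3).
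- **Interventions:** We obtain the best possible guarantee for a short mandate relative to a long one, and a convexity property of fair compensation. We also show that utility is jointly concave in all announcement dates (Theorem 4).

We review related work in §2 and give the model and algorithm in §3. The main proofs are in §4, interventions are in §5, and limitations are in §6.

## 2. Related Work

**Lookahead in Consumption.** The closest work is [1], whose model we use. Its tightness lemma runs a better-informed policy with a delay. We borrow that device and combine it with running a less-informed policy ahead of time. The difficulty is that the second operation violates the borrowing constraint.

**Value and Timing of Information.** Radner and Stiglitz [2] and Chade and Schlee [3] give conditions under which the marginal value of the first bit of information is zero. They vary the precision of a signal, whereas we vary its date. Epstein [4] and Eeckhoudt, Gollier and Treich [5] study how earlier resolution of uncertainty changes saving.

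**Lookahead and Delay Elsewhere.** Diminishing returns are not a general feature of timely information. The forecast variance of an Ornstein–Uhlenbeck process is concave in the age of the observation [6], so successive reductions in delay are worth more and more. Other work bounds worst-case gains from lookahead in reinforcement learning [7], or finds the lookahead needed for bounded regret in a loss network [8].

**Energy Harvesting.** A transmitter that harvests energy faces a consumption problem with a cap on assets. Zibaeenejad, Yang and Chen [9] characterize its optimal throughput under lookahead for i.i.d. arrivals, with a more explicit solution for Bernoulli arrivals. Our Corollary 1 shows that this throughput is concave in the window for every arrival process. We know of no earlier general concavity theorem, or characterization of the possible curves, in either model.

## 3. Combining Two Levels of Foresight: An Online Merging Algorithm

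### 3.1 Our Models

An *instance* consists of a horizon $T$, initial assets $a_1\ge0$, and a known joint distribution of incomes $y_t\ge0$ and returns $R_t>0$. Incomes and returns are bounded and may be arbitrarily correlated. Given $\beta\in(0,1]$, the worker solves

$$\max\ \mathbb E\sum_{t=1}^T\beta^{t-1}u(c_t)\quad\text{subject to}\quad a_{t+1}=R_t(a_t-c_t)+y_t,\qquad 0\le c_t\le a_t .$$

Let $\mathcal F_t$ be generated by $(y_s,R_s)_{s\le t}$, with $\mathcal F_t=\mathcal F_T$ for $t>T$. A *$k$-policy* is a feasible plan in which each $c_t$ is $\mathcal F_{t+k}$-measurable. Let $V_k$ be the optimal value over $k$-policies. The *marginal value* of the $k$th step of lookahead is

$$\Delta_k=V_k-V_{k-1}\ge0 .$$

Note that $\Delta_k=0$ for $k\ge T$. We consider two settings, each with a parameter $\rho$.

**The undiscounted model.** Here $\beta=R_t=1$, and $u$ is any continuous, nondecreasing, concave function on $[0,\infty)$. We set $\rho=1$.

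**The square-root model.** Here $u(c)=\sqrt c$ as in [1], $\beta$ is arbitrary, and $R_t\ge r$ for a constant $r>0$. We set $\rho=\beta^2r$.

In both settings an optimal policy exists, since we maximize a continuous concave functional over a bounded, closed, convex subset of $L^2$.

**A common form.** Define

$$P_t=\prod_{s<t}R_s,\qquad w_t=\beta^{2(t-1)}P_t,\qquad S_t=a_1+\sum_{s<t}\frac{y_s}{P_{s+1}},\qquad z_t=\frac{c_t}{P_tw_t}.$$

Divide the asset equation by $P_{t+1}$ and sum over time. In both settings, the problem becomes that of maximizing $\mathbb E\,U(z)$, where

$$U(z)=\sum_{t=1}^Tw_tu(z_t),\qquad z_t\ge0,\qquad\sum_{s\le t}w_sz_s\le S_t\ \text{ for all }t. \tag{1}$$

The weights $w_t$ and the *budget* $S_t$ are $\mathcal F_{t-1}$-measurable, and $w_{t+1}\ge\rho w_t$. From now on we describe policies by their values $z_t$.

### 3.2 The Merging Algorithm

Let $k\ge1$, let $A$ be a $(k-1)$-policy, and let $B$ be a $(k+1)$-policy. At step $t$, a worker with lookahead $k$ can compute both $A_{t+1}$ and $B_{t-1}$. She would like to consume their average, but $A_{t+1}$ may rely on income that has not yet arrived. She therefore caps it at the cash that $B$ currently holds, and makes up the difference one step later.

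For use in §5, we allow $A$ and $B$ to have different adapted budgets $S^A$ and $S^B$. They share the same weights and filtration.

> **Algorithm 1: Merging two policies**
>
> Set $w_0=q_0=0$. For $t=1,\dots,T$:
>
> 1. Let $h_t=\big(S^B_t-\sum_{s<t}w_sB_s\big)/w_t$.
> 2. Let $p_t=\min\{A_{t+1},h_t\}$ if $t<T$, and $p_T=B_T$.
> 3. If $t>1$, let $q_{t-1}=A_t+B_{t-1}-p_{t-1}$.
> 4. Consume
> $$C_t=\frac{(w_t-\rho w_{t-1})A_t+\rho w_{t-1}q_{t-1}+\rho w_tp_t}{(1+\rho)w_t}.$$

In the undiscounted model, the rule is $C_t=(p_t+q_{t-1})/2$ for $t>1$. It refers neither to $u$ nor to the income distribution.

## 4. Theoretical Analysis

### 4.1 Diminishing Returns

Our first result compares consecutive steps of lookahead.

**Theorem 1.** *In both models, every instance satisfies $\Delta_k\ge\rho\,\Delta_{k+1}$ for all $k\ge1$. In particular, $V_k$ is concave in $k$ in the undiscounted model, and in the square-root model whenever $\beta^2r\ge1$.*

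The theorem follows from a guarantee that holds on each realization.

**Lemma 1.** *The output $C$ of Algorithm 1 is a $k$-policy for the budget $(S^A+\rho S^B)/(1+\rho)$, and*

$$(1+\rho)\,U(C)\ge U(A)+\rho\,U(B).$$

*Proof.* First consider the information used. For $t<T$, step $t$ uses $A_s$ for $s\le t+1$ and $B_s$ for $s\le t-1$. All of these are $\mathcal F_{t+k}$-measurable. At step $T$ everything is known.

Next, feasibility of $B$ gives $B_t\le h_t$. So for $t<T$, either $p_t=A_{t+1}$ or $B_t\le p_t<A_{t+1}$. In both cases $p_t$ lies between $A_{t+1}$ and $B_t$. Since $p_t+q_t=A_{t+1}+B_t$, so does $q_t$. Hence both are nonnegative, and concavity gives

$$u(p_t)+u(q_t)\ge u(A_{t+1})+u(B_t). \tag{2}$$

The coefficients in Line 4 are nonnegative and sum to one, so $C_t\ge0$. Substituting Line 3 and telescoping, we get

$$(1+\rho)\sum_{s\le t}w_sC_s=\sum_{s\le t}w_sA_s+\rho\Big(\sum_{s<t}w_sB_s+w_tp_t\Big)\le S^A_t+\rho S^B_t,$$

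because $p_t\le h_t$. Thus $C$ is feasible.

Finally, Jensen's inequality gives

$$(1+\rho)w_tu(C_t)\ge(w_t-\rho w_{t-1})u(A_t)+\rho w_{t-1}u(q_{t-1})+\rho w_tu(p_t). \tag{3}$$

Summing over $t$ yields

$$(1+\rho)U(C)\ge U(A)+\rho\sum_{t<T}w_t\big[u(p_t)+u(q_t)-u(A_{t+1})\big]+\rho w_Tu(B_T).$$

By (2), each bracket is at least $u(B_t)$. ∎

*Proof of Theorem 1.* Apply Lemma 1 to optimal policies $A$ and $B$, with $S^A=S^B=S$. Taking expectations gives $(1+\rho)V_k\ge V_{k-1}+\rho V_{k+1}$, which is the claim. ∎

**Remark.** The same proof applies to $u(c)=c^\alpha$ for $0<\alpha<1$, with $w_t=(\beta^{t-1}P_t^\alpha)^{1/(1-\alpha)}$ and $\rho=(\beta r^\alpha)^{1/(1-\alpha)}$. In the undiscounted model it also accommodates a constant subsistence level, since $C$ never goes below the smallest value taken by $A$ or $B$.

### 4.2 All Possible Curves

We next show that, apart from strictness, Theorem 1 is the only restriction.

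**Theorem 2.** *Fix $\beta\in(0,1]$ and $r>0$, and let $\rho=\beta^2r$. A sequence $(\delta_k)_{k\ge1}$ is the sequence of marginal values of some instance of the square-root model if and only if there is an integer $K\ge0$ such that*

$$\delta_k>\rho\,\delta_{k+1}\ \text{ for }k\le K,\qquad\delta_k=0\ \text{ for }k>K. \tag{4}$$

*Every such sequence is realized with deterministic returns and independent incomes, each taking at most two values.*

For necessity we use a standard consequence of the Euler inequality, which we prove for completeness.

**Lemma 2.** *Let $C$ be an optimal $k$-policy in the square-root model. For $t<T$, let $m_t=\mathbb E[C_{t+1}\mid\mathcal F_{t+k}]$. Almost surely, $m_t\ge C_t$, and $C_{t+1}=C_t$ on the event $\{m_t=C_t\}$.*

*Proof.* Both claims are immediate on $\{C_t=0\}$. Let $G\in\mathcal F_{t+k}$ be an event on which $C_t$ is bounded away from zero. On $G$, lower $C_t$ by $\varepsilon/w_t$ and raise $C_{t+1}$ by $\varepsilon/w_{t+1}$. For small $\varepsilon$ this is a $k$-policy, so expected utility does not increase. Dividing by $\varepsilon$ and using monotone convergence gives

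$$\mathbb E\big[\mathbf 1_GC_{t+1}^{-1/2}\big]\le\mathbb E\big[\mathbf 1_GC_t^{-1/2}\big].$$

Hence, on $\{C_t>0\}$,

$$C_t^{-1/2}\ge\mathbb E\big[C_{t+1}^{-1/2}\mid\mathcal F_{t+k}\big]\ge m_t^{-1/2}.$$

Thus $m_t\ge C_t$. Where they are equal, strict convexity of $x^{-1/2}$ forces $C_{t+1}=m_t$. ∎

*Proof of Theorem 2.* **Necessity.** By Theorem 1, once a marginal value is zero, all later ones are zero. It therefore suffices to show that $\Delta_k=\rho\Delta_{k+1}$ implies $\Delta_k=0$.

Suppose this equality holds, and merge optimal policies $A$ and $B$. Then $C$ is an optimal $k$-policy, and (2) and (3) are equalities almost surely. By strict concavity, equality in (3) gives $C_1=A_1$, $C_t=p_t$ and $C_{t+1}=q_t$. Equality in (2) gives $\{p_t,q_t\}=\{A_{t+1},B_t\}$.

It follows that $A_{t+1}\in\{C_t,C_{t+1}\}$. With $G_t=\{A_{t+1}=C_t\}\in\mathcal F_{t+k}$, this reads

$$C_{t+1}-A_{t+1}=\mathbf 1_{G_t}(C_{t+1}-C_t). \tag{5}$$

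Optimal policies spend everything by step $T$, so $\sum_tw_t(C_t-A_t)=0$. Since $w_{t+1}$ is $\mathcal F_t$-measurable, (5) gives

$$\sum_{t<T}\mathbb E\big[w_{t+1}\mathbf 1_{G_t}(m_t-C_t)\big]=0 .$$

By Lemma 2, every integrand is nonnegative. So $m_t=C_t$ on $G_t$, and hence $C_{t+1}=C_t$ on $G_t$. Now (5) gives $C=A$, and thus $\Delta_k=0$.

**Sufficiency.** For $K=0$, take any deterministic instance. Otherwise, let $g_k=\delta_k-\rho\delta_{k+1}>0$ for $k\le K$, and let $Q=\prod_{k\le K}[g_k/2,\,3g_k/2]$. We build an instance for each $\pi\in Q$ and each small $\varepsilon>0$. Constants in $O(\cdot)$ depend only on $K$, $\rho$ and $g$.

Let $n=K+1$. Set $R_t=r$ for $t\le n$, and $R_t=\max\{r,\beta^{-2}\}$ afterwards. Then $w_t=\rho^{t-1}$ for $t\le n$, and the weights $w_{n+1},w_{n+2},\dots$ are nondecreasing. We can therefore choose $T$ so that

$$N:=\sum_{t>n}w_t\ge\varepsilon^{-2}.$$

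Let $X_1,\dots,X_K$ be independent Bernoulli variables with means $\varepsilon\pi_j$. Set $a_1=N$ and $y_{j+1}=3NP_{j+2}X_j$ for $1\le j\le K$. All other incomes are zero. Then $S_t\ge N$ for all $t$, and

$$S_t=NZ^2\ \text{ for }t>n,\qquad\text{where } Z=\Big(1+3\sum_jX_j\Big)^{1/2}.$$

After step $n$ all incomes are known, and it is optimal to keep $z_t$ constant. If $x=\sum_{t\le n}w_tz_t$ has been spent, the remaining utility is $\sqrt{N(NZ^2-x)}$. It satisfies

$$NZ-\frac{x}{2Z}-\frac{x^2}{2N}\le\sqrt{N(NZ^2-x)}\le NZ-\frac{x}{2Z}. \tag{6}$$

Let $M_j=\mathbb E[1/Z\mid X_1,\dots,X_j]$, with $M_j=1/Z$ for $j\ge K$. At step $t$, a $k$-policy knows exactly the $X_j$ with $j\le t+k-1$. Hence

$$\mathbb E\Big[\sqrt{z_t}-\frac{z_t}{2Z}\Big]=\mathbb E\Big[\sqrt{z_t}-\frac{z_tM_{t+k-1}}2\Big]\le\mathbb E\frac1{2M_{t+k-1}}.$$

Equality holds for $z_t=M_{t+k-1}^{-2}\le1+3K$. For small $\varepsilon$, this choice is feasible in all steps $t\le n$. The two bounds in (6) now give

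$$V_k=N\,\mathbb EZ+\frac12\sum_{t=1}^n\rho^{t-1}\,\mathbb E\frac1{M_{t+k-1}}+O(\varepsilon^2).$$

Let $J_j=\mathbb E[1/M_j]-\mathbb E[1/M_{j-1}]$, which is zero for $j>K$. Taking differences, we obtain

$$\Delta_k-\rho\Delta_{k+1}=\tfrac12J_k+O(\varepsilon^2)\qquad(1\le k\le K).$$

Since $M$ is a martingale,

$$J_k=\mathbb E\,\frac{(M_k-M_{k-1})^2}{M_{k-1}^2M_k}.$$

The denominator is bounded away from zero. We split the expectation into three events.

- If $X_k=0$, the numerator is $O(\varepsilon^2)$.
- With probability $\varepsilon\pi_k+O(\varepsilon^2)$, we have $X_k=1$ and all earlier $X_j$ are zero. Then $M_{k-1}=1+O(\varepsilon)$ and $M_k=\frac12+O(\varepsilon)$.
- The remaining event has probability $O(\varepsilon^2)$.

Thus $J_k=\varepsilon\pi_k/2+O(\varepsilon^2)$. Uniformly on $Q$, we conclude that

$$F_k(\pi):=\frac4\varepsilon\big(\Delta_k-\rho\Delta_{k+1}\big)=\pi_k+O(\varepsilon).$$

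It remains to remove the error term. The map $F$ is continuous, because each $V_k$ is the maximum of a jointly continuous function over a compact set of policies that does not depend on $\pi$. For small $\varepsilon$, the map $\pi\mapsto g+\pi-F(\pi)$ sends $Q$ into itself. Brouwer's fixed point theorem gives a $\pi$ with $F(\pi)=g$.

Finally, multiply $a_1$ and all incomes by $(4/\varepsilon)^2$. This multiplies every value by $4/\varepsilon$, so $\Delta_k-\rho\Delta_{k+1}=g_k$ for $k\le K$. Lookahead $K$ reveals everything at step 1, so $\Delta_k=0$ for $k>K$. Downward induction gives $\Delta_k=\delta_k$ for all $k$. ∎

### 4.3 Lookahead over Incomes Only

An employer can announce wages but cannot announce market returns. In the *hybrid model* proposed in [1], $c_t$ may depend on $y_s$ for $s\le t+k$, but on $R_s$ only for $s\le t$. A single unannounced return is enough to remove the restriction of Theorem 1.

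**Theorem 3.** *Let $u(c)=\sqrt c$ and $\beta=1$, and let $\delta_1,\dots,\delta_K$ be any positive numbers. There is an instance, with returns at least $1$ and independent of incomes, whose marginal values in the hybrid model are $\delta_1,\dots,\delta_K,0,0,\dots$*

*Proof.* We first build, for each $i\in\{1,\dots,K\}$, an instance in which essentially only the $i$th step of lookahead matters. Constants in $O(\cdot)$ depend only on $K$.

Let $n=K+2$, $N=\lceil\varepsilon^{-3}\rceil$, $T=n+N$ and $a_1=1$. All returns are $1$, except that $R_2=1/\varepsilon$ with probability $\varepsilon$. Independently, let $\xi$ be uniform on $\{1,2\}$. The nonzero incomes are

$$y_1=\varepsilon i,\qquad y_{i+1}=\varepsilon\xi,\qquad y_n=N\xi^2 .$$

The first saving $s=1-c_1$ cannot depend on $R_2$. It can depend on $\xi$ exactly when $k\ge i$. We claim that, given $s$ and $\xi$, the best expected utility from steps $2,\dots,T$ is

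$$N\xi+\sqrt{(n-1)s}+\frac{s}{2\xi}+O(\sqrt\varepsilon), \tag{7}$$

regardless of the lookahead.

For the upper bound, note that carrying savings $v$ into the last $N$ steps yields at most $\sqrt{N(N\xi^2+v)}\le N\xi+v/(2\xi)$ in those steps.

If $R_2=1$, the funds other than $y_n$ total $s'=s+O(\varepsilon)$. Spending $x\le s'$ in steps $2,\dots,n$ gives a total of at most

$$\sqrt{(n-1)x}+N\xi+\frac{s'-x}{2\xi}.$$

For small $\varepsilon$ we have $x\le2\le n-1$, so this expression increases with $x$. It is therefore at most $N\xi+\sqrt{(n-1)s}+O(\sqrt\varepsilon)$.

If $R_2=1/\varepsilon$, these funds total at most $s/\varepsilon+O(1)$. The utility is then at most $N\xi+s/(2\xi\varepsilon)+O(\varepsilon^{-1/2})$. Averaging the two cases gives the upper bound in (7).

For the lower bound, spend $s$ evenly over steps $2,\dots,n$ if $R_2=1$, and spend nothing in those steps otherwise. Then spread all assets evenly over the last $N$ steps. This plan needs no lookahead. It attains (7) because

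$$\sqrt{N(N\xi^2+s/\varepsilon)}=N\xi+\frac{s}{2\xi\varepsilon}-O(\varepsilon).$$

Now define

$$\Psi(m)=\max_{0\le s\le1}\big\{\sqrt{1-s}+\sqrt{(n-1)s}+ms\big\}.$$

Up to $O(\sqrt\varepsilon)$, the quantity $V_k-N\,\mathbb E\xi$ equals $\Psi(\frac38)$ for $k<i$, and $\frac12\big(\Psi(\frac12)+\Psi(\frac14)\big)$ for $k\ge i$. The maximizer for $m=\frac38$ is an interior stationary point, so it is not a maximizer for $m=\frac12$. The second value therefore exceeds the first by some $\gamma>0$ that does not depend on $\varepsilon$ or $i$.

Thus the vector $v_i=(\Delta_1,\dots,\Delta_K)$ of instance $i$ is $\gamma$ times the $i$th unit vector, up to $O(\sqrt\varepsilon)$. Its later marginal values are exactly zero, since lookahead $K$ reveals all incomes at step 1. For small $\varepsilon$, we can therefore write $\delta=\sum_i\alpha_iv_i$ with every $\alpha_i>0$.

Let $\alpha=\sum_i\alpha_i$. Draw $i$ with probability $\alpha_i/\alpha$, independently of $\xi$ and $R_2$. The income $y_1$ reveals $i$ at step 1 for every lookahead, so the marginal values of this mixture are $\delta/\alpha$. Multiplying $a_1$ and all incomes by $\alpha^2$ completes the proof. ∎

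### 4.4 A Cap on Assets

The merging algorithm also handles the battery model of [9]. There, assets evolve as $a_{t+1}=\min\{a_t-c_t+e_{t+1},D\}$ for a capacity $D$, with $0\le c_t\le a_t\le D$. A window of size $k$ reveals the arrivals $e_1,\dots,e_{t+k}$ at step $t$. Let $\Gamma_k$ be the supremum of $\liminf_{T}\frac1T\mathbb E\sum_{t\le T}u(c_t)$ over policies with window $k$.

**Corollary 1.** *For every arrival process and every continuous, nondecreasing, concave $u$, the sequence $\Gamma_0,\Gamma_1,\dots$ is concave.*

*Proof.* Truncating arrivals at $D$ does not change the dynamics, so assume $e_t\le D$. Let $A$ and $B$ have windows $k-1$ and $k+1$, and asset levels $a_t$ and $h_t$ respectively. We may assume $B_t\ge h_t+e_{t+1}-D$, since $B$ can consume anything that would overflow. Then $h_{t+1}=h_t-B_t+e_{t+1}$.

Run Algorithm 1 with $w_t=\rho=1$ and no final step, but let $p_t$ be the point of $[h_t+e_{t+1}-D,\,h_t]$ nearest to $A_{t+1}$. This needs only window $k$. The interval contains $B_t$, so $p_t$ lies between $A_{t+1}$ and $B_t$, and (2) still holds.

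We claim that after consuming at step $t$, the policy $C$ retains at least $\frac12(a_t-A_t+h_t-p_t)\ge0$. This holds for $t=1$. Suppose it holds at $t$. The function $\min\{\cdot,D\}$ is concave and $h_t-p_t+e_{t+1}\le D$, so $C$ starts the next step with at least

$$\tfrac12(a_{t+1}+h_t-p_t+e_{t+1})=\tfrac12(a_{t+1}+h_{t+1}+B_t-p_t).$$

Subtracting $C_{t+1}=\frac12(A_{t+1}+B_t-p_t+p_{t+1})$ proves the claim. So $C$ is feasible.

By (2) and (3), over any initial period $C$ earns at least the average utility of $A$ and $B$, less $u(D)-u(0)$. Taking long-run averages gives $2\Gamma_k\ge\Gamma_{k-1}+\Gamma_{k+1}$. ∎

## 5. Interventions

### 5.1 Minimum Notice and Compensation

Two interventions are simulated in [1]: a minimum notice period, and compensation for shocks. Our results give guarantees for both that do not depend on the income distribution.

To describe compensation, let $f_t\ge0$ be bounded and $\mathcal F_t$-measurable, such as the earnings lost at step $t$. Let $V_k(b)$ be the value when incomes are $y_t+bf_t$ and the information is unchanged. For a target utility $v$, the compensation rate needed at lookahead $k$ is

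$$b_k=\inf\{b\ge0:V_k(b)\ge v\}.$$

**Corollary 2.** *The following hold in both models.*

1. *For $1\le k\le K$,*
$$V_k-V_0\ \ge\ \frac{\sum_{j=1}^k\rho^{-j}}{\sum_{j=1}^K\rho^{-j}}\,(V_K-V_0).$$
*In the square-root model, this fraction is best possible for all $\beta$, $r$, $k$ and $K$.*
2. *For $k\ge1$, we have $(1+\rho)b_k\le b_{k-1}+\rho\,b_{k+1}$.*

*Proof.* By Theorem 1, the sequence $\rho^j\Delta_j$ is nonincreasing. Its average over $j\le k$ with weights $\rho^{-j}$ is therefore at least the corresponding average over $j\le K$. This is the first inequality. For sharpness, apply Theorem 2 to $\delta_j=\rho^{-j}(1-\eta j)$ for $j\le K$, and let $\eta\downarrow0$.

The budget is affine in $b$, so Lemma 1 gives

$$(1+\rho)\,V_k\Big(\frac{b+\rho b'}{1+\rho}\Big)\ge V_{k-1}(b)+\rho\,V_{k+1}(b').$$

The second part follows by taking the infimum over rates $b$ and $b'$ that reach the target. ∎

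In the undiscounted model, two weeks of notice thus deliver at least 40% of the benefit of five weeks. With $\beta=0.95$ and returns of at least $0.9$, they deliver at least 28%. In the undiscounted model the required compensation is also convex: each further week of notice withdrawn costs at least as much to make up as the previous one.

### 5.2 Steady and Erratic Notice

An employer might meet a notice requirement only on average, announcing some schedules early and others late. To evaluate this practice, we let each announcement date vary separately. We use the undiscounted model and assume that $u(c)/c\to0$ as $c\to\infty$.

Identify step $t$ with the time interval $[t-1,t)$, so that $y_j$ is paid at time $j$. A *calendar* is a point of

$$\mathcal T=\{\tau\in\mathbb R^T:\ 0\le\tau_1\le\dots\le\tau_T,\ \ \tau_j\le j\},$$

where $\tau_j$ is the time at which $y_j$ is announced. The worker consumes at a rate that depends on the incomes announced so far, and she earns the integral of $u$ of that rate.

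Let $W(\tau)$ be her optimal expected utility. It is nonincreasing in $\tau$. Lookahead $k$ corresponds to the calendar $\tau_j=\max\{j-1-k,0\}$, and so we call $j-1-\tau_j$ the *notice* given for $y_j$.

**Theorem 4.** *The function $W$ is concave on $\mathcal T$. Consequently, if the calendar is random and independent of incomes, and each income has expected notice at most $k$, then the worker's expected utility is at most $V_k$.*

*Proof.* Put $\tau_0=0$ and $\tau_{T+1}=T$. Call $[t-1,t)\cap[\tau_j,\tau_{j+1})$ the *cell* $(t,j)$, and let $\ell_{t,j}(\tau)$ be its length. By Jensen's inequality, the worker may use a constant rate on each cell. In particular, the calendar of lookahead $k$ has value $V_k$.

Let $\phi(\ell,x)=\ell\,u(x/\ell)$, with $\phi(0,x)=0$. This function is continuous, concave and positively homogeneous on $[0,\infty)^2$, and hence superadditive. We have

$$W(\tau)=\sup_x\ \mathbb E\sum_{t,j}\phi\big(\ell_{t,j}(\tau),x_{t,j}\big),$$

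where $x_{t,j}\ge0$ is $\mathcal F_j$-measurable and $\sum_{s\le t}\sum_jx_{s,j}\le S_t$ for all $t$. This feasible set is bounded and does not depend on $\tau$. So $W$ is continuous.

By continuity, it suffices to prove concavity along generic segments. These are segments in the interior of $\mathcal T$ on which no coordinate is constant and no point has two integer coordinates. We show that at each interior point $\tau$ of such a segment, for all sufficiently small displacements $d$ along it,

$$2W(\tau)\ge W(\tau+d)+W(\tau-d). \tag{8}$$

This implies concavity. Indeed, if $W$ minus one of its chords had a negative minimum, then (8) would fail at the leftmost minimizer.

Take feasible plans $x^+$ and $x^-$ for $\tau+d$ and $\tau-d$, each spending nothing on its empty cells. Put $X=x^++x^-$ and $L=\ell(\tau+d)+\ell(\tau-d)$. By superadditivity, the utilities of the two plans sum to at most $\sum\phi(L_{t,j},X_{t,j})$. If $\tau$ has no integer coordinate, then $L=2\ell(\tau)$, and the plan $X/2$ proves (8).

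Otherwise, exactly one coordinate $\tau_i=m$ is an integer, and $1\le m<i$. By symmetry, assume $d_i=\varepsilon>0$. Then $L=2\ell(\tau)$ except on four cells:

- On $(m,i)$ and $(m+1,i-1)$, we have $L=\varepsilon$ and $\ell(\tau)=0$.
- On $(m,i-1)$ and $(m+1,i)$, we have $L=2\ell(\tau)-\varepsilon$.

We now make the exchange of Algorithm 1 once. Define

$$H=2S_m-\sum_{s\le m}\sum_{j<i}X_{s,j},\qquad p=\min\{X_{m+1,i-1},H\},\qquad q=X_{m+1,i-1}+X_{m,i}-p .$$

Here $p$ is $\mathcal F_{i-1}$-measurable and $q$ is $\mathcal F_i$-measurable. Feasibility gives $H\ge X_{m,i}$. As in (2), it follows that $p,q\ge0$ and

$$\phi(\varepsilon,p)+\phi(\varepsilon,q)\ge\phi(\varepsilon,X_{m+1,i-1})+\phi(\varepsilon,X_{m,i}). \tag{9}$$

Form $X'$ from $X$ by setting the entries $(m,i)$ and $(m+1,i-1)$ to zero, adding $p$ to entry $(m,i-1)$, and adding $q$ to entry $(m+1,i)$.

Only the cumulative spending through step $m$ changes. Every cell $(s,j)$ with $s\le m$ and $j\ge i$, other than $(m,i)$, is empty in both perturbed calendars. That spending therefore becomes $2S_m-H+p\le2S_m$, and so $X'/2$ is feasible. By (9) and superadditivity,

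$$\sum\phi(L_{t,j},X_{t,j})\le\sum\phi\big(2\ell_{t,j}(\tau),X'_{t,j}\big)=2\sum\phi\big(\ell_{t,j}(\tau),X'_{t,j}/2\big).$$

Taking expectations and suprema proves (8).

Finally, let $\tau$ be random and independent of incomes. Revealing the whole calendar at the outset can only help the worker, and it gives her $\mathbb E\,W(\tau)$. The assumption on notice gives $\mathbb E\tau_j\ge\max\{j-1-k,0\}$. By concavity and monotonicity,

$$\mathbb E\,W(\tau)\le W(\mathbb E\tau)\le V_k. \qquad ∎$$

## 6. Discussions and Limitations

When incomes and returns are announced together, the marginal value of notice can grow by at most a factor $1/\rho$ per step. Correlation in incomes and the borrowing constraint cannot make it grow faster. When returns remain unannounced, almost all of the value can lie in any one step. Our results have several limitations.

**Optimal Behavior.** We study the best policy for each lookahead. The receding-horizon algorithm simulated in [1] need not be optimal, so its utility curve need not satisfy our inequalities exactly.

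**The Constructed Instances.** Theorems 2 and 3 choose the horizon and the size of incomes freely. When $\beta^2r<1$, Theorem 2 uses two different returns, $r$ and $\beta^{-2}$. A fixed horizon, a constant return, or identically distributed incomes may impose further restrictions.

**Erratic Notice.** Theorem 4 concerns undiscounted utility, announcements made in order, and timing that is independent of incomes. It does not cover an employer who selectively announces large shocks early.

**Future Directions.** A natural next step is to characterize the possible curves for i.i.d. incomes. Another is to bound the failure of concavity in the hybrid model in terms of the volatility of returns, since Theorem 3 relies on a rare and very large return.
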